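\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal rates with dictionaries unknown to the decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dictionaries unknown to the decoder}
\institute{}
\maketitle

\begin{abstract}
A sender may transmit only words from a dictionary of size at least $2^{\alpha n}$. The dictionary is otherwise arbitrary and the decoder does not know it. Both ends know the channel and share a random key that is independent of the dictionary. We begin with binary channels having independent, possibly non-stationary, substitutions and erasures, and express the capacity through an explicit integral. We then determine the capacity, with a strong converse, for every memoryless channel with finite alphabets. It is governed by the best constant in a single-letter inequality of Pr\'ekopa--Leindler type. Every smaller rate is achieved in polynomial time if the encoder can count the dictionary words with a given prefix. Finally, for Gaussian noise of variance $\sigma^2$ and Borel dictionaries of volume at least $(2\pi eP)^{n/2}$, the capacity is $\frac12\log(1+P/\sigma^2)$. This extends Costa's dirty paper theorem from balls to sets of arbitrary shape.

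\vspace{0.1in}\noindent\textbf{Key words:} Unknown dictionaries, channel capacity, dirty paper coding, Pr\'ekopa--Leindler inequality.

\vspace{0.1in}\noindent\textbf{AMS 2000 Subject Classification:} Primary: 94A15, 94A24.
\end{abstract}

\section{Introduction}\label{intro}
In many communication systems the sender is not free to transmit every word. Ganesan~\cite{gan} modelled such a restriction by a \emph{dictionary}, an arbitrary set of admissible words, and studied the rates that its size alone guarantees. He obtained lower bounds for binary channels, and for general channels when the dictionary lies inside a typical set. There the decoder is designed for the given dictionary. For stationary channels, the best rate in that setting follows from classical results on maximal codes and image sizes~\cite{ad,ck,ww}.

Often only the sender knows the restriction. The dictionary is a subcube for a memory with stuck cells~\cite{kt,heg}, a Hamming ball around the host word in information embedding~\cite{bcw}, and a Euclidean ball around the interference in dirty paper coding~\cite{costa,esz}. Related problems arise in watermarking a given generative model~\cite{arc,guo}. The main tools are the Gelfand--Pinsker theorem~\cite{gp} and Ahlswede's version of it for arbitrary state sequences~\cite{ahl}. Both need the restriction to be described by a sequence of states, one for each letter, and a general dictionary has no such description. The standard method that works for every dictionary is hashing: intersect the dictionary with a randomly shifted code. For $2^{\alpha n}$ words and a binary symmetric channel with crossover probability $p_f$, this gives the rate $\alpha-H(p_f)$, and so gives nothing for small dictionaries.

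Here we find the largest rate that a single decoder can guarantee for \emph{all} dictionaries of a given size. We assume that the channel is known and that the two ends share a random key. For a noisy binary symmetric channel with positive capacity, the answer is positive for every $\alpha>0$, and hashing is optimal exactly when $\alpha$ is at least a critical value. For the Gaussian channel, not knowing the dictionary leaves the guaranteed rate unchanged.

Section~\ref{sec_bin} defines the problem and computes the capacity of binary channels (Theorem~\ref{thm_bin}). Section~\ref{sec_gen} states the result for arbitrary finite alphabets (Theorem~\ref{thm_gen}), and Section~\ref{sec_pf} proves it. Section~\ref{sec_gauss} treats Gaussian channels (Theorem~\ref{thm_gauss}).

\section{Binary channels}\label{sec_bin}
We use the channel of~\cite{gan}. When a word $\mathbf{x}\in\{0,1\}^n$ is sent, its $i^{th}$ bit is substituted with probability $p_f(i)$, is replaced by the erasure symbol $\varepsilon$ with probability $p_e(i)$, and is otherwise received correctly. Different bits are corrupted independently and $\mathbf{Y}$ denotes the received word.

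Throughout, $\log$ is to the base two and $H$ denotes entropy. For a non-negative vector $f$ and $\lambda>0$ we write
\[\|f\|_{1/\lambda}:=\Big(\sum_x f(x)^{1/\lambda}\Big)^{\lambda},\]
and for $\lambda=0$ this means $\max_xf(x)$.

\subsection*{Dictionaries}
A dictionary is a set ${\cal D}$ of input words of length $n$. A \emph{blind code} with $M$ messages consists of a random key $\omega$, an encoder and a decoder. The encoder maps the dictionary ${\cal D}$, the message $m\in\{1,\ldots,M\}$ and the key to a word of ${\cal D}$. The decoder $g$ sees only $\mathbf{Y}$ and the key. The law of $\omega$ depends neither on ${\cal D}$ nor on $m$. The error probability is
\begin{equation}\label{err}
q_\alpha:=\sup_{{\cal D}:\ \#{\cal D}\ge2^{\alpha n}}\ \max_m\ \PP\big(g(\mathbf{Y},\omega)\ne m\big),
\end{equation}
where the probability is over the key and the noise.

\begin{definition}\label{def}
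The \emph{blind capacity} $C(\alpha)$ is the supremum of all $R\ge0$ for which there are blind codes with at least $2^{nR}$ messages and $q_\alpha\to0$ as $n\to\infty$.
\end{definition}

The key cannot be dispensed with. For a fixed decoder, the words decoded to message $1$ with probability more than $\frac12$ are disjoint from those decoded to message $2$ with probability more than $\frac12$. The complement of the smaller set contains at least half of all words, and is a dictionary on which the decoder fails. On the other hand, for one fixed dictionary we may freeze the key and discard the worse half of the messages. So every $R<C(\alpha)$ is also achievable in the sense of~\cite{gan}.

For one letter with parameters $p_f$ and $p_e$, put
\[a:=1-p_f-p_e,\qquad b:=p_f,\qquad \rho:=\frac{a-b}{a+b},\qquad \eta:=(a-b)\rho,\]
with $\rho:=0$ if $p_e=1$. For $-1<t<1$ let
\[\phi(t):=(1+\rho t)^a(1-\rho t)^b,\qquad w(t):=1-\eta\,\frac{1-t^2}{1-\rho^2t^2},\]
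and define
\begin{equation}\label{L_def}
L(\lambda):=\int_0^1w(t)\,\Big\|\Big(\frac1{\phi(t)},\frac1{\phi(-t)}\Big)\Big\|_{1/\lambda}\,dt.
\end{equation}
For a noiseless letter ($a=1$ or $b=1$) we set $L(\lambda):=1$ instead. Let $L_i$ be the function belonging to the $i^{th}$ letter.

\begin{theorem}\label{thm_bin}
Let $0<\alpha<1$.

\noindent(a) For arbitrary sequences $p_f(i)$ and $p_e(i)$,
\begin{equation}\label{bin_cap}
C(\alpha)=\liminf_n\ \max_{0\le\lambda\le1}\Big(\lambda\alpha-\frac1n\sum_{i=1}^n\log L_i(\lambda)\Big).
\end{equation}
(b) Suppose the channel is stationary with $b<a<1$, and let $C_0$ be its Shannon capacity. Then $C(\alpha)>0$, and
\begin{equation}\label{small}
C(\alpha)=(1+o(1))\,\frac{6\ln2}{\pi^2}\cdot\frac{\eta}{1-\eta}\cdot\alpha^2\qquad\text{as }\alpha\to0.
\end{equation}
Moreover $\alpha_c:=(\log L)'(1)$ lies in $(0,1)$, and $C(\alpha)\ge\alpha-1+C_0$ with equality if and only if $\alpha\ge\alpha_c$.
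\end{theorem}

The choice $\lambda=1$ is the hashing bound. We show below that
\[\log L(1)=1-C_0=p_e+(1-p_e)H\Big(\frac{p_f}{1-p_e}\Big),\]
which is at most $H(p_f+p_e/2)$ by concavity. If $p:=\limsup_n\frac1n\sum_i(2p_f(i)+p_e(i))$ is less than $\frac12$, this choice already gives $\alpha-H(p/2)$, compared with $\alpha-H(p)$ in~\cite{gan}.

As an illustration, take the erasure channel with $p_e=\frac12$ and $p_f=0$. At $\lambda=\frac12$ the integrand in~(\ref{L_def}) is $(2-2t^2)^{-1/2}$, so $L(\frac12)=\pi/\sqrt8$. The derivative $(\log L)'(\frac12)$ is the mean of the binary entropy under the arcsine law, namely $\log(4/e)$. Hence
\[C(\alpha)=\frac12\log\frac{32}{e\pi^2}\approx0.127\qquad\text{at }\alpha=\log\frac4e\approx0.557.\]
Here hashing gives $0.057$, while a decoder that knows the dictionary can guarantee $\alpha/2\approx0.279$.

\subsection*{Proof of Theorem~\ref{thm_bin}}
Theorem~\ref{thm_gen} below, whose proof does not depend on Theorem~\ref{thm_bin}, reduces the problem to finding one constant for each letter. We define this constant for any channel $W(y|x)$ with finite alphabets ${\cal X}$ and ${\cal Y}$. For $v:{\cal Y}\to[0,\infty)$ let
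\begin{equation}\label{G_def}
G(v,x):=\prod_yv(y)^{W(y|x)}\qquad(0^0:=1)
\end{equation}
be the geometric mean of $v$ at the output when the input is $x$. Let ${\cal V}$ be the simplex of all $v\ge0$ with $\sum_yv(y)=\#{\cal Y}$. A \emph{score vector} is a random element $V$ of ${\cal V}$ with $\E V(y)=1$ for every $y$. For $\lambda\ge0$, let $\kappa(\lambda)=\kappa_W(\lambda)$ be the largest constant for which some score vector satisfies
\begin{equation}\label{PL}
\E\max_xf(x)G(V,x)\ \ge\ \kappa(\lambda)\,\|f\|_{1/\lambda}\qquad\text{for all }f\ge0.
\end{equation}
A largest constant exists because the laws of score vectors form a compact set. The function $\kappa$ is continuous, since $\|f\|_{1/\lambda}\le\|f\|_{1/\lambda'}\le(\#{\cal X})^{\lambda'-\lambda}\|f\|_{1/\lambda}$ for $\lambda\le\lambda'$. Also $\E G(V,x)\le1$ by the AM--GM inequality, so $\kappa(\lambda)\le1$.

By Theorem~\ref{thm_gen}, the capacity is given by~(\ref{bin_cap}) with $1/\kappa_i$ in place of $L_i$ and the maximum taken over all $\lambda\ge0$. For part (a) it therefore suffices to prove that
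\begin{equation}\label{goal}
\kappa(\lambda)=\frac1{L(\lambda)}\ \text{ for }0\le\lambda\le1,\qquad \kappa(\lambda)\le\frac{2^{1-\lambda}}{L(1)}\ \text{ for }\lambda\ge1.
\end{equation}
The second statement shows that no $\lambda>1$ does better than $\lambda=1$.

Interchanging the outputs $0$ and $1$ changes neither $\kappa$ nor $L$, so let $a\ge b$. If $a=b$, then $G(v,0)=G(v,1)$ and $\kappa(\lambda)=2^{-\lambda}=1/L(\lambda)$. If $a=1$, list the outputs as $(0,1,\varepsilon)$ and let $V$ be uniform on $\{(2,0,1),(0,2,1)\}$. This gives the first statement, and testing any score vector on $f=(1,1)$ gives the second. From now on $b<a<1$.

The proof has three steps. We first build a norm on the plane from the channel, then use it to evaluate $\kappa$, and finally deduce part (b). The idea of writing planar norms as averages of maxima comes from the theory of max-stable laws~\cite{mol}.

\medskip\noindent\underline{\emph{Step 1}}: Let $\xi(t):=(1+t)/(2\phi(t))$, extended continuously to $[-1,1]$, so that $\xi(-1)=0$. Since $\phi'(t)/\phi(t)=\eta(1-t)/(1-\rho^2t^2)$, we have
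\[\xi'(t)=\frac{w(t)}{2\phi(t)}>0.\]
Thus $L(\lambda)=\int_{-1}^1\|(\xi'(t),\xi'(-t))\|_{1/\lambda}\,dt$ is the $\ell_{1/\lambda}$ length of the curve $(\xi(t),\xi(-t))$. In particular
\[L(0)=2\xi(0)=1,\qquad L(1)=2\xi(1)=\frac2{\phi(1)}=2^{1-C_0},\]
where $C_0$ is the Shannon capacity of the letter. For $z=(z_0,z_1)\ge0$ define
\begin{equation}\label{star}
\|z\|_*:=\int_{-1}^1\max\big(\xi'(t)z_0,\ \xi'(-t)z_1\big)\,dt.
\end{equation}

For $\tau\in[-1,1]$ let $v_\tau:=(1+\rho\tau,1-\rho\tau,1)\in{\cal V}$, so that $G(v_\tau,\cdot)=(\phi(\tau),\phi(-\tau))$. The ratio $\phi(t)/\phi(-t)$ is strictly increasing. So for $z=G(v_\tau,\cdot)$, the first entry in~(\ref{star}) is the larger one exactly when $t<\tau$, and
\begin{equation}\label{unit}
\|G(v_\tau,\cdot)\|_*=\xi(\tau)\phi(\tau)+\xi(-\tau)\phi(-\tau)=1.
\end{equation}

We need two consequences. The first is that for every $v\ge0$,
\begin{equation}\label{factB}
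\|G(v,\cdot)\|_*\le(a+b)\,\frac{v(0)+v(1)}2+p_e\,v(\varepsilon).
\end{equation}
Write $v(0)=c(1+\theta)$ and $v(1)=c(1-\theta)$ with $|\theta|\le1$, and let $\psi(\theta):=(1+\theta)^a(1-\theta)^b$. Then $G(v,\cdot)=c^{a+b}v(\varepsilon)^{p_e}(\psi(\theta),\psi(-\theta))$. The function $\psi$ increases on $[-1,\rho]$ and decreases on $[\rho,1]$. Hence moving $\theta$ to the nearest point of $[-\rho,\rho]$ decreases neither coordinate. By~(\ref{unit}) we get $\|G(v,\cdot)\|_*\le c^{a+b}v(\varepsilon)^{p_e}$, and AM--GM gives~(\ref{factB}).

The second is that for every $z>0$ there is a $\tau(z)$, which changes sign when the coordinates of $z$ are interchanged, such that
\begin{equation}\label{factA}
z_x\le\|z\|_*\,G(v_{\tau(z)},x)\qquad\text{for }x=0,1.
\end{equation}
If $z_0/z_1=\phi(\tau)/\phi(-\tau)$ for some $\tau$, take this $\tau$ and use~(\ref{unit}). If $z_0/z_1$ exceeds all these ratios, then $\|z\|_*=\xi(1)z_0=z_0/\phi(1)$ and $\tau=1$ works. In the remaining case take $\tau=-1$.

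\medskip\noindent\underline{\emph{Step 2}}: Let $V$ satisfy~(\ref{PL}). Apply~(\ref{PL}) to $f=(\xi'(t),\xi'(-t))$ and integrate over $t$. With~(\ref{factB}) this gives
\[\kappa(\lambda)L(\lambda)\le\E\|G(V,\cdot)\|_*\le1.\]
Also $\max(z_0,z_1)\le\|z\|_*/\xi(1)$, so $f=(1,1)$ gives $2^\lambda\kappa(\lambda)\le2/L(1)$. These are the upper bounds in~(\ref{goal}).

For the lower bound let $0<\lambda<1$, let $T$ be uniform on $(0,1)$ and put $Z:=(1-\lambda)(T^{-\lambda},(1-T)^{-\lambda})$. For $f=(s^\lambda,(1-s)^\lambda)$ we have $f_0Z_0\ge f_1Z_1$ exactly when $T\le s$, and so $\E\max_xf_xZ_x=s+(1-s)=1$. By homogeneity,
\[\E\max_xf_xZ_x=\|f\|_{1/\lambda}\qquad\text{for all }f\ge0.\]
In particular $\E\|Z\|_*=L(\lambda)$. Reweight the law of $Z$ by $\|Z\|_*/L(\lambda)$, and let $V$ have the law of $v_{\tau(Z)}$ under the new measure. By symmetry $V$ is a score vector, and by~(\ref{factA})
\[\E\max_xf_xG(V,x)\ge\frac{\E\max_xf_xZ_x}{L(\lambda)}=\frac{\|f\|_{1/\lambda}}{L(\lambda)}.\]
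The cases $\lambda=0,1$ follow by continuity. This proves~(\ref{goal}) and part (a).

\medskip\noindent\underline{\emph{Step 3}}: The function $\lambda\mapsto\log\|f\|_{1/\lambda}$ is convex, and its derivative is the entropy of the distribution proportional to $f^{1/\lambda}$. Hence $\log L$ is convex by H\"older's inequality, and $\alpha_c$ is an average of binary entropies that lie in $(0,1)$ for almost every $t$. The maximum in~(\ref{bin_cap}) is attained at $\lambda=1$ exactly when $\alpha\ge\alpha_c$. This is the last assertion of (b).

Next let $\ell(t):=\ln(\phi(t)/\phi(-t))$. Then $\ell(t)\ge2\eta t$ for $t\ge0$, and $\ell(t)/t\to2\eta$ as $t\to0$. We have
\[L(\lambda)-1=\int_0^1\frac{w(t)}{\phi(-t)}\Big[\big(1+e^{-\ell(t)/\lambda}\big)^\lambda-1\Big]dt.\]
As $\lambda\to0$, the contribution of $t\ge\frac12$ is exponentially small in $1/\lambda$. On the rest, substitute $t=\lambda u$ and use dominated convergence to get
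\[\frac{L(\lambda)-1}{\lambda^2}\longrightarrow(1-\eta)\int_0^\infty\ln(1+e^{-2\eta u})\,du=\frac{\pi^2(1-\eta)}{24\eta}.\]
So $\log L(\lambda)=(c+o(1))\lambda^2$ with $c=\pi^2(1-\eta)/(24\eta\ln2)$, and $C(\alpha)>0$ follows. By convexity the maximizing $\lambda$ tends to zero with $\alpha$. Thus $C(\alpha)=(1+o(1))\alpha^2/(4c)$, which is~(\ref{small}).\qed

\section{General channels}\label{sec_gen}
Let the input and output alphabets have finite sizes $N:=\#{\cal X}\ge2$ and $K:=\#{\cal Y}\ge2$. The $i^{th}$ letter passes through a channel $W_i$, independently of the other letters. The sequence $W_1,W_2,\ldots$ is arbitrary and is known at both ends. Blind codes, $q_\alpha$ and $C(\alpha)$ are defined as before. With $\kappa_i:=\kappa_{W_i}$ as in~(\ref{PL}), put
\begin{equation}\label{Cn}
C_n(\alpha):=\max_{\lambda\ge0}\Big(\lambda\alpha+\frac1n\sum_{i=1}^n\log\kappa_i(\lambda)\Big).
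\end{equation}
The choices $V\equiv1$ and $f\equiv1$ in~(\ref{PL}) give, respectively, the two bounds
\begin{equation}\label{kap_bds}
N^{-\lambda}\le\kappa_i(\lambda)\le KN^{-\lambda}.
\end{equation}
For $\alpha<\log N$ it follows that $0\le C_n(\alpha)\le\log K$, and that the maximum is attained at some $\lambda\le\Lambda(\alpha):=\log K/(\log N-\alpha)$.

\begin{theorem}\label{thm_gen}
Let $0<\alpha<\log N$ and $\delta,\epsilon>0$. The following hold for all $n$ large.

\noindent(a) There is a blind code with at least $2^{n(C_n(\alpha)-\delta)}$ messages and $q_\alpha<\epsilon$. Its key consists of polynomially many real numbers, and its decoder uses polynomially many operations on real numbers. So does its encoder, if it has an oracle for the number of words of ${\cal D}$ with a given prefix. The degrees depend only on $N,K,\alpha$ and $\delta$.

\noindent(b) Every blind code with at least $2^{n(C_n(\alpha)+\delta)}$ messages has $q_\alpha>1-\epsilon$.

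\noindent In particular, $C(\alpha)=\liminf_nC_n(\alpha)$.
\end{theorem}

The oracle affects only the running time, and no structure is assumed of ${\cal D}$. For stationary channels we can also write the answer in terms of mutual information, and say exactly when it is positive.

\begin{corollary}\label{cor}
Suppose $W_i=W$ for all $i$ and $0<\alpha<\log N$.

\noindent(a) We have
\begin{equation}\label{minmax}
C(\alpha)=\inf_S\ \sup_U\ \big(I(U;Y)-I(U;S)\big).
\end{equation}
Here $S$ is a random probability vector on ${\cal X}$ with $\E H(S)\ge\alpha$, and $X$ has conditional law $S$. The variable $U$ takes finitely many values and is jointly distributed with $(S,X)$. The output $Y$ has conditional law $W(\cdot|X)$ given $(U,S,X)$.

\noindent(b) Let $d$ be the largest number of inputs having the same output distribution. Then $C(\alpha)>0$ if and only if $\alpha>\log d$.
\end{corollary}

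The inner supremum in~(\ref{minmax}) is a Gelfand--Pinsker capacity. So among all dictionaries, the hardest ones may be taken to be typical sets of product distributions whose marginals the decoder does not know.

\subsection*{Example}
Consider the stationary $N$-ary erasure channel that delivers each letter with probability $\theta\in(0,1)$. Let $E_x$, $x\in{\cal X}$, be independent standard exponential variables and put $Z^{(\theta)}_x:=E_x^{-\theta}/\E E_x^{-\theta}$. A minimum of independent exponential variables is exponential, and so
\begin{equation}\label{frechet}
\E\max_xz_xZ^{(\theta)}_x=\|z\|_{1/\theta}\qquad\text{for all }z\ge0.
\end{equation}
We repeat Step 2 above with $\|z\|_*:=N^{-\theta}\|z\|_{1/\theta}$ and $L(\lambda):=N^{-\theta}\,\E\|Z^{(\theta)}\|_{1/\lambda}$.

Since $\|G(v,\cdot)\|_*=(\frac1N\sum_xv(x))^\theta v(\varepsilon)^{1-\theta}$, every score vector has $\E\|G(V,\cdot)\|_*\le1$. Averaging~(\ref{PL}) over $f=Z^{(\theta)}$ gives $\kappa(\lambda)\le1/L(\lambda)$, and $f\equiv1$ gives $\kappa(\lambda)\le N^{\theta-\lambda}=N^{1-\lambda}/L(1)$.

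For $0<\lambda<1$ let $Z$ be distributed as $Z^{(\lambda)}$, independently of $Z^{(\theta)}$. Using~(\ref{frechet}) twice gives $\E\|Z\|_*=L(\lambda)$. Put $V(x):=(Z_x/\|Z\|_*)^{1/\theta}$ and $V(\varepsilon):=1$, and reweight the law by $\|Z\|_*/L(\lambda)$. This score vector attains the constant $1/L(\lambda)$. Therefore
\[C(\alpha)=\theta\log N+\max_{0\le\lambda\le1}\Big(\lambda\alpha-\log\E\|Z^{(\theta)}\|_{1/\lambda}\Big).\]

\section{Proof of Theorem~\ref{thm_gen}}\label{sec_pf}
We first show that both~(\ref{PL}) and a dual inequality extend from letters to words with no loss in the constant. The former yields the codes and the latter yields the converse.

\subsection{Two product inequalities}
Write $G_i$ for the function~(\ref{G_def}) of $W_i$, and $G$ for that of the product channel on words. For a distribution $r$ on the outputs put $r(v):=\sum_yr(y)v(y)$. Let $\lambda>0$. A random probability vector $S$ on ${\cal X}$ and a distribution $r$ on ${\cal Y}$ form a \emph{$\lambda$-dual pair} for $W_i$ if
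\begin{equation}\label{dual}
\E\max_xS(x)^\lambda G_i(v,x)\le\kappa_i(\lambda)\,r(v)\qquad\text{for all }v\ge0.
\end{equation}

\begin{proposition}\label{prop}
(a) Let $\lambda>0$ and let $V_1,\ldots,V_n$ be independent score vectors, with $V_i$ satisfying~(\ref{PL}) for $W_i$ with a constant $c_i$ in place of $\kappa(\lambda)$. Put $V(\mathbf{y}):=\prod_iV_i(y_i)$. For every $f:{\cal X}^n\to[0,\infty)$,
\[\E\max_{\mathbf{x}}f(\mathbf{x})G(V,\mathbf{x})\ge\|f\|_{1/\lambda}\prod_ic_i.\]
(b) Let $(S_i,r_i)$ be $\lambda$-dual pairs for the $W_i$, with the $S_i$ independent. Put $S(\mathbf{x}):=\prod_iS_i(x_i)$ and $r(\mathbf{y}):=\prod_ir_i(y_i)$. For every $v:{\cal Y}^n\to[0,\infty)$,
\[\E\max_{\mathbf{x}}S(\mathbf{x})^\lambda G(v,\mathbf{x})\le r(v)\prod_i\kappa_i(\lambda).\]
(c) Let $0<\alpha<\log N$ and $0<\beta<\Lambda(\alpha)$. There are $\lambda\in[\beta,\Lambda(\alpha)]$ and $\lambda$-dual pairs $(S_i,r_i)$ such that $h:=\frac1n\sum_i\E H(S_i)$ satisfies
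\[h\ge\alpha\qquad\text{and}\qquad\lambda(h-\alpha)\le\beta\log N.\]
\end{proposition}

Part (a) follows the familiar induction for inequalities of Pr\'ekopa--Leindler type~\cite{gar,mau}. Part (b) can be viewed as a functional form of the converse argument in~\cite{gp}. For other converses derived from functional inequalities, see~\cite{lhv}.

\subsection*{Proof of Proposition~\ref{prop}}
In parts (a) and (b) we use induction on $n$. A prime denotes the object formed from the coordinates $2,\ldots,n$.

\medskip\noindent\emph{Part (a)}: We have $G(V,\mathbf{x})=G_1(V_1,x_1)G'(V',\mathbf{x}')$. Moving the expectation over $V'$ inside the maximum over $x_1$ can only decrease the left side. So the left side is at least
\[\E\max_{x_1}\Big(G_1(V_1,x_1)\ \E\max_{\mathbf{x}'}f(x_1,\mathbf{x}')G'(V',\mathbf{x}')\Big).\]
By induction the inner expectation is at least $\|f(x_1,\cdot)\|_{1/\lambda}\prod_{i\ge2}c_i$. Now apply the hypothesis on $V_1$ to the function $x_1\mapsto\|f(x_1,\cdot)\|_{1/\lambda}$.

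\medskip\noindent\emph{Part (b)}: Define
\[u(y_1):=\max_{\mathbf{x}'}S'(\mathbf{x}')^\lambda G'(v(y_1,\cdot),\mathbf{x}').\]
This random vector is independent of $S_1$. Since $\sum_{y_1}W_1(y_1|x_1)=1$, for every $\mathbf{x}$ we have
\[S'(\mathbf{x}')^\lambda G(v,\mathbf{x})=\prod_{y_1}\Big(S'(\mathbf{x}')^\lambda G'(v(y_1,\cdot),\mathbf{x}')\Big)^{W_1(y_1|x_1)}\le G_1(u,x_1).\]
Applying~(\ref{dual}) conditionally on $S'$ gives
\[\E\max_{\mathbf{x}}S(\mathbf{x})^\lambda G(v,\mathbf{x})\le\kappa_1(\lambda)\sum_{y_1}r_1(y_1)\,\E u(y_1).\]
By induction $\E u(y_1)\le r'(v(y_1,\cdot))\prod_{i\ge2}\kappa_i(\lambda)$, and the claim follows.

\medskip\noindent\emph{Part (c)}: We first show that dual pairs exist for each $i$ and each $\lambda>0$. The vectors $f$ with $\|f\|_{1/\lambda}=1$ are exactly the vectors $s^\lambda$ with $s$ a probability vector. Hence $\kappa_i(\lambda)$ is the maximum over laws of score vectors $V$ of the minimum over laws of an independent $S$ of $\E\max_xS(x)^\lambda G_i(V,x)$. Both sets of laws are compact and convex, and the payoff is bilinear and continuous. By the minimax theorem~\cite{sion} there is an $S$ such that
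\[F(v):=\E\max_xS(x)^\lambda G_i(v,x)\]
satisfies $\E F(V)\le\kappa_i(\lambda)$ for every score vector $V$.

In other words, the least concave majorant of $F$ on ${\cal V}$ is at most $\kappa_i(\lambda)$ at the centre $(1,\ldots,1)$. Take a supporting affine function at the centre. On ${\cal V}$ it has the form $\sum_yl(y)v(y)$, and $\sum_yl(y)\le\kappa_i(\lambda)$. It dominates $F\ge0$ at the vertices, so $l\ge0$. Choose a distribution $r$ with $l\le\kappa_i(\lambda)r$. Since $F$ is homogeneous of degree one, (\ref{dual}) holds for all $v\ge0$.

Let $I_+$ be the set of $\lambda\in[\beta,\Lambda(\alpha)]$ that admit dual pairs with $h\ge\alpha$, and define $I_-$ likewise with $h\le\alpha$. These sets cover the interval. Both are closed, because laws of dual pairs have weakly convergent subsequences and $s^\lambda$, $H(s)$ and $\kappa_i(\lambda)$ are continuous in $(s,\lambda)$ for $\lambda\ge\beta$.

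Take $v\equiv1$ in~(\ref{dual}) and use $\max_xS_i(x)\ge2^{-H(S_i)}$. Jensen's inequality and~(\ref{kap_bds}) give $2^{-\lambda\E H(S_i)}\le KN^{-\lambda}$. Thus $\Lambda(\alpha)\in I_+$.

If $\beta\in I_+$, then $\lambda=\beta$ has the required properties. Otherwise both closed sets are non-empty, and so they have a common point $\lambda$. A mixture of two $\lambda$-dual pairs is again a $\lambda$-dual pair, so at this point we can arrange that $h=\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm_gen}}
Steps 1 to 3 construct the code and estimate its error probability, and Step 4 proves the converse. We write $C_n$ for $C_n(\alpha)$. Implied constants depend only on $N,K,\alpha$ and $\delta$. The weights $1/j$ below are modelled on the Poisson matching lemma~\cite{la}, and the random grouping is the scrambling device used, for example, in~\cite{gs}.

\medskip\noindent\underline{\emph{Step 1: The code}}: If $C_n\le\delta$, one message suffices. Otherwise let $\lambda\in(0,\Lambda(\alpha)]$ attain~(\ref{Cn}) and put $\beta:=\delta/7$. Take an optimal score vector $V_i^*$ for $W_i$ and set
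\[V_i:=2^{-\beta}V_i^*+(1-2^{-\beta}).\]
This is a score vector with entries in $[1-2^{-\beta},K]$, and it satisfies~(\ref{PL}) with the constant $2^{-\beta}\kappa_i(\lambda)$.

Let $k$ and then $A$ be large constants, and put
\[t:=\lceil A\log n\rceil,\qquad J:=\big\lceil k\,(2^\beta KN^{\Lambda(\alpha)})^k\big\rceil,\qquad Q:=\big\lceil2^{kt(C_n-6\beta)}\big\rceil.\]
Let $n'$ be the largest multiple of $kt$ not exceeding $n$, and cut the first $n'$ positions into consecutive blocks of length $k$. The key has two independent parts.
\begin{itemize}
\item A uniformly random partition of the blocks into labelled groups of $t$ blocks each.
\item For each block $B$, each symbol $c\in\{1,\ldots,Q\}$ and each $j\le J$, an independent copy $V_{B,c,j}$ of the random function $\mathbf{y}\mapsto\prod_{i\in B}V_i(y_i)$.
\end{itemize}
A message assigns one symbol to each group. The number of messages is $Q^{n'/(kt)}\ge2^{n(C_n-\delta)}$ for $n$ large.

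The encoder fills the blocks from left to right. Let ${\cal D}_{\mathbf{z}}$ denote the set of words of ${\cal D}$ with prefix $\mathbf{z}$. Suppose $\mathbf{z}$ has been chosen so far, $B$ is the next block and $c$ is the symbol of its group. The function
\[f_B(\mathbf{x}):=\big(\#{\cal D}_{\mathbf{zx}}/\#{\cal D}_{\mathbf{z}}\big)^\lambda,\qquad\mathbf{x}\in{\cal X}^k,\]
has $\|f_B\|_{1/\lambda}=1$. The encoder finds a pair $(\mathbf{x}_B,j_B)$ attaining
\begin{equation}\label{enc}
T_B:=\max_{\mathbf{x},\,j}\ \frac{f_B(\mathbf{x})\,G(V_{B,c,j},\mathbf{x})}{j},
\end{equation}
breaking ties by a fixed rule, and appends $\mathbf{x}_B$. Since $T_B>0$, the new prefix again extends to a word of ${\cal D}$. The last $n-n'$ letters are chosen one at a time, preserving this property.

Let $\mathbf{Y}_B$ be the output in block $B$ and let $h_J:=\sum_{j\le J}1/j$. The decoder computes the scores
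\[\sigma_B(c):=\log\Big(\frac1{h_J}\sum_{j\le J}\frac{V_{B,c,j}(\mathbf{Y}_B)}j\Big).\]
For each group it outputs a symbol with the largest total score over the blocks of that group. It makes no use of ${\cal D}$. The claims on size and running time hold because $k$ and $J$ are constants and $Q$ is polynomial in $n$.

\medskip\noindent\underline{\emph{Step 2: The score of the true message}}: Fix the dictionary, the message and the partition, and write $\sigma_B$ for the score of the true symbol $c$. Condition on the functions used and the outputs received in the blocks before $B$. The variables
\[\Phi_j:=\max_{\mathbf{x}}f_B(\mathbf{x})G(V_{B,c,j},\mathbf{x})\]
are then i.i.d.\ and lie between $2^{-O(k)}$ and $K^k$. By Proposition~\ref{prop}(a), their mean is at least $\gamma:=\prod_{i\in B}2^{-\beta}\kappa_i(\lambda)$. By~(\ref{kap_bds}) and the choice of $J$, we have $k\Phi_j/\gamma\le J$. Since $T_B=\max_j\Phi_j/j$,
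\[\PP\Big(T_B<\frac\gamma k\Big)\le\exp\Big(-\sum_{j\le J}\PP\Big(\frac{k\Phi_1}\gamma\ge j\Big)\Big)=\exp\Big(-\E\Big\lfloor\frac{k\Phi_1}\gamma\Big\rfloor\Big)\le e^{1-k}.\]
Both $|\log T_B|$ and $|\log\gamma|$ are $O(k)$, and so $\E\log T_B\ge\log\gamma-O(\log k)$.

Put $\Delta_B:=\sigma_B+\log f_B(\mathbf{x}_B)$. Keep only the term $j_B$ in the sum defining $\sigma_B$. The mean of $\log V_{B,c,j_B}(\mathbf{Y}_B)$ over the channel noise is $\log G(V_{B,c,j_B},\mathbf{x}_B)$. Hence, by~(\ref{enc}) and $h_J=O(k)$, the conditional mean of $\Delta_B$ is at least
\[\E\log T_B-\log h_J\ \ge\ \log\gamma-O(\log k)\ \ge\ \sum_{i\in B}\log\kappa_i(\lambda)-2\beta k,\]
provided $k$ is large. Also $|\Delta_B|=O(k)$, because $|\sigma_B|=O(k)$ and $T_BK^{-k}\le f_B(\mathbf{x}_B)\le1$. By Azuma's inequality, with probability $1-o(1)$,
\[\sum_B\Delta_B\ge\sum_{i\le n'}\log\kappa_i(\lambda)-3\beta n'.\]

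The terms $\log f_B(\mathbf{x}_B)$ telescope. At most $N^{n-n'}$ words share a prefix of length $n'$, so
\[\sum_B\log f_B(\mathbf{x}_B)\le\lambda\log\frac{N^{n-n'}}{\#{\cal D}}\le-\lambda\alpha n+O(\log n).\]
This is the only place where the size of the dictionary is used. Subtracting, we get that with probability $1-o(1)$,
\begin{equation}\label{total}
\sum_B\sigma_B\ge n'(C_n-4\beta).
\end{equation}

\medskip\noindent\underline{\emph{Step 3: The error probability}}: The joint law of the functions used by the encoder is the same for every partition. So the sequence $(\sigma_B)$ is independent of the partition. Condition on a sequence satisfying~(\ref{total}). Each group is a uniform sample of $t$ blocks without replacement. By Hoeffding's inequality~\cite{hoe}, its total true score is at least $kt(C_n-5\beta)$, except with probability $e^{-c_1t}$ for a constant $c_1>0$ not depending on $A$.

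Now fix the partition, a group and a wrong symbol $c'$ for that group. The functions $V_{B,c',j}$ with $B$ in the group are independent of $\mathbf{Y}$ and have mean one at every point. Hence $\E\prod_B2^{\sigma_B(c')}=1$, where the product is over the group. By Markov's inequality, the total score of $c'$ reaches $kt(C_n-5\beta)$ with probability at most $2^{-kt(C_n-5\beta)}$. A union bound over the groups and the $Q-1$ wrong symbols gives
\[q_\alpha\le o(1)+n\big(e^{-c_1t}+2^{-\beta kt}\big),\]
which tends to zero if $A$ is large. This proves (a).

\medskip\noindent\underline{\emph{Step 4: The converse}}: Choose a new $\beta>0$ so small that $\alpha':=\alpha+2\beta<\log N$, $\beta<\Lambda(\alpha')$ and $\beta(\log N+3\Lambda(\alpha'))\le\delta/2$. Apply Proposition~\ref{prop}(c) with $\alpha'$ in place of $\alpha$. We get $\lambda$ and dual pairs with $h\ge\alpha+2\beta$ and
\begin{equation}\label{conv_rate}
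\lambda(h+\beta)+\frac1n\sum_i\log\kappa_i(\lambda)\le C_n+\lambda(h-\alpha')+3\lambda\beta\le C_n+\frac\delta2.
\end{equation}
With $S$ and $r$ as in Proposition~\ref{prop}(b), define the random dictionary
\[{\cal D}_S:=\big\{\mathbf{x}:S(\mathbf{x})\ge2^{-n(h+\beta)}\big\}.\]
If $\mathbf{X}$ has conditional law $S$, then $-\log S(\mathbf{X})$ is a sum of independent terms with bounded variances and total mean $nh$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ the words with $|\log S(\mathbf{x})+nh|\le n\beta$ carry at least half of the mass of $S$. In that case
\begin{equation}\label{size}
\#{\cal D}_S\ge2^{n(h-\beta)-1}\ge2^{\alpha n}.
\end{equation}

Consider a blind code with $M\ge2^{n(C_n+\delta)}$ messages and fix the key. Let $A_m\subseteq{\cal Y}^n$ be the set decoded to $m$, and let $A_m^+$ be the set of words within Hamming distance $\sqrt{2n\ln n}$ of $A_m$. The sets $A_m$ are disjoint, so each word lies in at most $2^{o(n)}$ of the sets $A_m^+$. The functions $v_m:=1+M\cdot\mathbf{1}_{A_m^+}$ therefore satisfy
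\begin{equation}\label{avg}
\frac1M\sum_mr(v_m)\le2^{o(n)}.
\end{equation}

We use the blowing-up lemma~\cite{ck,mar} in the following form: under any product measure, if $A_m$ has probability at least $1/n$, then $A_m^+$ has probability at least $1-1/n$. This form follows by applying the bounded differences inequality to both tails of the distance from $A_m$.

Let ${\cal E}_m$ be the event that some $\mathbf{x}\in{\cal D}_S$ is decoded to $m$ with probability at least $1/n$. For such a word, $G(v_m,\mathbf{x})\ge M^{1-1/n}$. So Proposition~\ref{prop}(b) gives
\[\PP({\cal E}_m)\cdot2^{-n\lambda(h+\beta)}M^{1-1/n}\le r(v_m)\prod_i\kappa_i(\lambda).\]
Averaging over $m$ and using~(\ref{conv_rate}) and~(\ref{avg}), we get
\[\frac1M\sum_m\PP({\cal E}_m)\le2^{-n\delta/2+o(n)}.\]
Thus for the dictionary ${\cal D}_S$ and a uniform message, every encoder succeeds with probability $o(1)$, uniformly in the key. Average over the key and condition on~(\ref{size}). Some dictionary of size at least $2^{\alpha n}$ and some message then have success probability $o(1)$. This proves (b).\qed

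\subsection{Proof of Corollary~\ref{cor}}
\emph{Part (a)}: This is an instance of the duality between functional and entropy inequalities; compare~\cite{lccv}. Take $\lambda$ and $(S,r)$ from Proposition~\ref{prop}(c) with $n=1$, and let $U$ be arbitrary. Put $v_u(y):=\PP(Y=y|U=u)/\PP(Y=y)$, with $0/0:=0$. Writing $D$ for relative entropy, (\ref{dual}) and the Gibbs variational inequality give
\[\log\big(\kappa(\lambda)r(v_u)\big)\ge\E\big[\lambda\log S(X)+\log v_u(Y)\,\big|\,U=u\big]-D(P_{S|U=u}\|P_S).\]
Average over $u$ and note that $\E\log r(v_U)\le\log r(\E v_U)\le0$. We obtain
\[I(U;Y)-I(U;S)\le\lambda\E H(S)+\log\kappa(\lambda)\le C(\alpha)+\beta\log N.\]
Letting $\beta\to0$ shows that the right side of~(\ref{minmax}) is at most $C(\alpha)$.

For the other direction fix $\lambda,\beta>0$. Round the entries of an optimal score vector upwards by at most $\beta$, so that it takes finitely many values, all with positive entries. Its law $\nu$ still satisfies~(\ref{PL}). Fix a probability vector $s$. For a joint law $\pi$ of a vector $U$ in the support of $\nu$ and a letter $X$, and for $\varphi\in\mathbb{R}^{\cal X}$, put
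\[F(\pi,\varphi):=\E_\pi\big[\varphi(X)+\log G(U,X)\big]-D(\pi_U\|\nu)-\sum_xs(x)\varphi(x).\]
The Gibbs variational formula and~(\ref{PL}) give
\begin{align*}
\max_\pi F(\pi,\varphi)&=\log\E_\nu\max_x2^{\varphi(x)}G(U,x)-\sum_xs(x)\varphi(x)\\
&\ge\log\kappa(\lambda)+\log\|2^\varphi\|_{1/\lambda}-\sum_xs(x)\varphi(x)\ \ge\ \log\kappa(\lambda)+\lambda H(s).
\end{align*}
The function $F$ is concave in $\pi$ and affine in $\varphi$, and $\inf_\varphi F=-\infty$ unless $X$ has law $s$. By the minimax theorem there is a $\pi$ under which $X$ has law $s$ and
\begin{equation}\label{coupling}
H(U)+\E\log\big(\nu(U)G(U,X)\big)\ge\log\kappa(\lambda)+\lambda H(s).
\end{equation}
The set of such pairs $(s,\pi)$ is compact, so $\pi$ can be chosen measurably in $s$.

Given any $S$ with $\E H(S)\ge\alpha$, use this choice as the conditional law of $(U,X)$. Since $\sum_u\nu(u)u(y)\le1+\beta$ for every $y$, we have
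\[-H(U|Y)\ge\E\log\big(\nu(U)U(Y)\big)-\log(1+\beta).\]
Also $\E\log U(Y)=\E\log G(U,X)$. Averaging~(\ref{coupling}) over $S$ now gives
\[I(U;Y)-I(U;S)=H(U|S)-H(U|Y)\ge\lambda\alpha+\log\kappa(\lambda)-\log(1+\beta).\]
Let $\beta\to0$ and take the supremum over $\lambda$.

\medskip\noindent\emph{Part (b)}: Taking $f$ to be the indicator of $d$ inputs with the same output distribution gives $\kappa(\lambda)\le d^{-\lambda}$. So $C(\alpha)=0$ for $\alpha\le\log d$.

Let $\alpha>\log d$ and choose $\beta\in(0,1/N)$ with $\alpha>\log(d/(1-N\beta))$. For a generic $\chi:{\cal Y}\to[-1,1]$ with $\sum_y\chi(y)=0$, the means $\bar\chi(x):=\sum_yW(y|x)\chi(y)$ differ whenever the output distributions do. For small $\lambda$, let $V:=1\pm\lambda^{2/3}\chi$ with a uniform sign. Then $G(V,x)=1\pm\lambda^{2/3}\bar\chi(x)+O(\lambda^{4/3})$.

We estimate $\E\max_xs(x)^\lambda G(V,x)$ for a probability vector $s$. If two inputs $x,x'$ with different output distributions both have mass at least $\beta$, it is at least
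\[\beta^\lambda\Big(1+\tfrac12\lambda^{2/3}|\bar\chi(x)-\bar\chi(x')|-O(\lambda^{4/3})\Big)\ge1\]
for $\lambda$ small. Otherwise some input has mass at least $(1-N\beta)/d$, and the expectation is at least $((1-N\beta)/d)^\lambda(1-O(\lambda^{4/3}))$. Both bounds are uniform in $s$. Hence $\lambda\alpha+\log\kappa(\lambda)>0$ for $\lambda$ small.\qed

\section{Gaussian channels}\label{sec_gauss}
Finally let $\mathbf{Y}=\mathbf{x}+\mathbf{Z}$, where $\mathbf{x}\in\mathbb{R}^n$ and $\mathbf{Z}$ is a centred Gaussian vector. Its covariance matrix is known at both ends and has determinant $\sigma^{2n}$, for a fixed $\sigma>0$. White noise of variance $\sigma^2$ is the basic case. We now measure dictionaries by volume: for a fixed $P>0$, the supremum in~(\ref{err}) runs over all Borel sets ${\cal D}\subseteq\mathbb{R}^n$ of volume at least $(2\pi eP)^{n/2}$. The blind capacity is then defined as in Definition~\ref{def}.

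\begin{theorem}\label{thm_gauss}
The blind capacity of this channel is $\frac12\log(1+P/\sigma^2)$. A decoder that knows the dictionary cannot guarantee a larger rate.
\end{theorem}

In dirty paper coding with power $P$ and interference $\mathbf{s}$, the sum of signal and interference must lie in the ball of radius $\sqrt{nP}$ around $\mathbf{s}$. This ball has volume $(2\pi eP)^{n/2}2^{o(n)}$. Costa's theorem~\cite{costa}, in its form for arbitrary interference and shared randomness~\cite{esz}, says that the decoder need not know the centre of the ball. By Theorem~\ref{thm_gauss}, it need not know the shape of the set either.

\subsection*{Proof of Theorem~\ref{thm_gauss}}
After a volume preserving linear map we may assume that the noise is white with variance $\sigma^2$. A ball of radius $u\sqrt n$ has volume $b_nu^n$, where $b_n^{1/n}\to\sqrt{2\pi e}$.

\medskip\noindent\underline{\emph{Step 1: The converse}}: The ball of volume $(2\pi eP)^{n/2}$ around the origin is an admissible dictionary, and its radius is $\sqrt{n(P+o(1))}$. By Shannon's converse for the power constrained Gaussian channel~\cite{cov}, codes in this ball with vanishing average error have rate at most $\frac12\log(1+P/\sigma^2)$. Freezing the key extends this to keyed codes, whether or not the decoder knows the dictionary.

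\medskip\noindent\underline{\emph{Step 2: The code}}: Define $P_n$ by $b_nP_n^{n/2}=\frac12(2\pi eP)^{n/2}$, so that $P_n\to P$, and put $r:=\sigma^2/\sqrt P$. We use a Poisson codebook, as in~\cite{ab}. The key consists of $M=\lceil2^{nR}\rceil$ independent Poisson processes $\Pi_1,\ldots,\Pi_M$ on $\mathbb{R}^n$, each of intensity
\[\frac{n}{b_n(\sqrt{P_n}+r)^n}.\]
The decoder outputs the index of the process containing the point nearest to $\mathbf{Y}$.

The encoder fixes a compact set ${\cal D}'\subseteq{\cal D}$ of volume at least $b_nP_n^{n/2}$. The Brunn--Minkowski inequality~\cite{gar} states that
\[\mathrm{vol}(A+B)^{1/n}\ge\mathrm{vol}(A)^{1/n}+\mathrm{vol}(B)^{1/n}\]
for non-empty compact sets $A$ and $B$. So the set of points within distance $r\sqrt n$ of ${\cal D}'$ has volume at least $b_n(\sqrt{P_n}+r)^n$. With probability at least $1-e^{-n}$, it contains a point of $\Pi_m$. To send $m$, the encoder takes the lexicographically first such point $\mathbf{u}$ and transmits the first point $\mathbf{x}\in{\cal D}'$ nearest to $\mathbf{u}$. If there is no such point, it transmits a fixed word of ${\cal D}'$ and we count an error.

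\medskip\noindent\underline{\emph{Step 3: The error probability}}: Let $\beta>0$. The noise is independent of $\mathbf{x}-\mathbf{u}$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in ${\cal D}$,
\[\|\mathbf{Y}-\mathbf{u}\|^2=\|\mathbf{x}-\mathbf{u}\|^2+2\langle\mathbf{x}-\mathbf{u},\mathbf{Z}\rangle+\|\mathbf{Z}\|^2\le n(r^2+\sigma^2+\beta).\]
The other $M-1$ processes are independent of $\mathbf{Y}$. The expected number of their points within distance $\sqrt{n(r^2+\sigma^2+\beta)}$ of $\mathbf{Y}$ is at most
\[n\,2^{nR}\left(\frac{r^2+\sigma^2+\beta}{(\sqrt{P_n}+r)^2}\right)^{n/2}.\]
Our choice of $r$ gives $(\sqrt P+r)^2/(r^2+\sigma^2)=1+P/\sigma^2$. So this expectation tends to zero whenever $R<\frac12\log(1+P/\sigma^2)$ and $\beta$ is small enough.\qed

\end{document}
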